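\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\rmm}{\textnormal{\textsc{rmm}}}
\newcommand{\lmm}{\textnormal{\textsc{lmm}}}
\DeclareMathOperator{\reg}{reg}
\DeclareMathOperator{\suc}{succ}
\DeclareMathOperator{\err}{err}

\title{The Relative Margin Mechanism\\
for Nearly Instance-Optimal Private Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}

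\begin{document}
\maketitle

\begin{abstract}
Private maximization asks for an item of nearly highest score under
$(\alpha,\delta)$-differential privacy. The large margin mechanism of
Chaudhuri, Hsu and Song, like its successors, has error independent of the size
of the universe when few items are close to the maximum.

We show that the achievable error is governed by the rate at which the number of
near maximizers grows, and we give one algorithm that is nearly optimal on every
input. Fix any $\epsilon>0$ and let the scores have sensitivity one. If some
general-purpose $((1-\epsilon)\alpha,\delta)$-private algorithm, even one
designed with knowledge of the sorted scores, attains error $t$ with constant
probability, then ours attains error $t+O(1/\alpha)$. This holds once $\delta$
is polynomially small in $t+1/\alpha$, and we prove that a polynomial dependence
on $t$ is unavoidable. We also find the sharp threshold for the original margin
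condition with $\ell$ near maximizers: it is
$(2+o(1))\ln(\ell/\delta)/\alpha$, and it can be reached without knowing $\ell$.
\end{abstract}

\section{Introduction}

Many differentially private algorithms~\cite{DMNS06} contain a step that chooses
one of $K$ items according to scores computed from sensitive data. The items may
be classifiers~\cite{KLNRS11}, itemsets~\cite{BLST10} or
distributions~\cite{BKSW19}. This step is the \emph{private maximization
problem}. We scale the scores so that one individual can move each of them by at
most one, and we call the difference between the best score and the chosen score
the \emph{regret}.

The exponential mechanism~\cite{MT07} has regret $O(\log(K)/\alpha)$, which is of
no use when the universe is very large. Chaudhuri, Hsu and Song~\cite{CHS14}
removed the dependence on $K$ with their \emph{large margin mechanism} (\lmm).
It is $(\alpha,\delta)$-private, and if at most $\ell$ items lie within
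$C\log(\ell/\delta)/\alpha$ of the maximum, its regret is
$O(\log(\ell)/\alpha)$. Later work gave other algorithms, better constants and
better composition properties under the same type of
condition~\cite{BDRS18,BKSW19,DR19,CLNSS23}.

The bound $\log(\ell)/\alpha$ is tight for the worst input with $\ell$ near
maximizers. For a given input it can be far from the truth, since an abundance
of excellent items ought to make the problem easier. There are inputs on which
regret $O(1/\alpha)$ is achievable, yet no nontrivial margin condition holds and
the regret of \lmm{} grows without bound. We therefore ask for the best regret
on each input, and for a single algorithm that attains it.

Our answer rests on two observations. Write $N(v)$ for the number of items with
regret at most $v$. The first observation is that what matters is the ratio
$N(t)/N(s)$. Roughly, a private algorithm can confine itself to regret near $s$
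exactly when, starting from $s$, the function $N$ falls behind the exponential
$e^{\alpha v/2}$ by a factor $1/\delta$ before it gets substantially ahead. The
second observation is that deciding where to truncate the universe and sampling
from the truncated universe need not have separate privacy budgets. With a
suitable stopping rule, the two privacy losses largely cancel.

The resulting \emph{relative margin mechanism} (\rmm) is
$(\alpha,\delta)$-private (Theorem~\ref{thm:privacy}), and its utility guarantee
(Theorem~\ref{thm:utility}) replaces the count $\ell$ of~\cite{CHS14} by a ratio
of counts. A lower bound valid for every input (Theorem~\ref{thm:lower}) then
yields our main result, Theorem~\ref{thm:optimal}. It compares \rmm{} with any
general-purpose algorithm, including one that is told the scores in advance and
is ignorant only of which item has which score. For polynomially small $\delta$:
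\begin{itemize}
\item if the competitor has budget $(1-\epsilon)\alpha$, then \rmm{} matches its
regret up to an \emph{additive} $O(1/\alpha)$;
\item if the competitor has budget $(1-\epsilon)\alpha/2$ and the scores are
integers, then \rmm{} matches its regret with no additive term, at an
arbitrarily small cost in success probability.
\end{itemize}
A restriction of this kind on $\delta$ is necessary for every algorithm
(Theorem~\ref{thm:adapt}). We also settle the constant in the original margin
condition (Theorem~\ref{thm:sharp}): a margin of
$(2+\epsilon)\ln(\ell/\delta)/\alpha$ suffices for \rmm, while a margin of
$(2-\epsilon)\ln(\ell/\delta)/\alpha$ permits no bound independent of $K$.
Finally, we revisit the two applications of~\cite{CHS14}, frequent itemset mining
and PAC learning.

\section{Background}

We first fix the model and the benchmark, and then describe the known
algorithms.

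\subsection{Definitions of Private Maximization and Instance Optimality}

Let $\cU=\{1,\dots,K\}$. In~\cite{CHS14}, a dataset $D$ of $n$ records gives
item $i$ a value $f(i,D)$ that changes by at most $1/n$ when one record changes.
We work with the \emph{score vector} $x\in\bbR^K$ defined by $x_i=nf(i,D)$.
Vectors $x,x'$ are \emph{adjacent} if $\|x-x'\|_\infty\le1$.

\begin{definition}[Private selector]
A \emph{selector} is a randomized map $\cA$ from $\bbR^K$ to $\cU$. It is
\emph{$(\alpha,\delta)$-private} if
$\Pr(\cA(x)\in S)\le e^\alpha\Pr(\cA(x')\in S)+\delta$ for all adjacent $x,x'$
and all $S\subseteq\cU$.
\end{definition}

These are the general-purpose algorithms: they see the data through the scores
and satisfy approximate differential privacy~\cite{DKMMN06} for every admissible
$f$. Iterating the definition shows that if $\|x-y\|_\infty\le k$ for an integer
$k$, then
\begin{equation}\label{eq:group}
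\Pr(\cA(x)\in S)\le e^{\alpha k}\bigl(\Pr(\cA(y)\in S)+k\delta\bigr).
\end{equation}

Let $x^{(1)}\ge\dots\ge x^{(K)}$ be the sorted scores. Each $x^{(r)}$ changes by
at most one between adjacent vectors. With $x$ understood, put
\[
\reg(i):=x^{(1)}-x_i,\qquad N(v):=|\{i\in\cU:\reg(i)\le v\}|.
\]
The $(\ell,\gamma)$-margin condition of~\cite{CHS14} says that
$N(n\gamma)\le\ell$.

On any fixed $x$, some constant selector has regret zero. A meaningful benchmark
must therefore hide the names of the items. We hide nothing else.

\begin{definition}[Success probability]
The \emph{symmetrization} $\bar\cA$ of $\cA$ relabels the items by a uniformly
random permutation, runs $\cA$, and undoes the relabeling. We set
$\suc_\cA(x,t):=\Pr(\reg(\bar\cA(x))\le t)$.
\end{definition}

If $\cA$ has regret at most $t$ with probability $p$ on every relabeling of $x$,
then $\suc_\cA(x,t)\ge p$. It may be designed for this particular $x$ and be
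useless elsewhere. The selector $\bar\cA$ has the same privacy parameters as
$\cA$ and is \emph{symmetric}: relabeling its input relabels its output
distribution. In particular, it gives equal probability to items with equal
scores.

\subsection{Previous Algorithms for Private Maximization}
\label{sec:previous}

The exponential mechanism~\cite{MT07} draws $i$ with probability proportional to
$e^{\alpha x_i/2}$. Permute-and-flip~\cite{MS20} improves its expected regret by
up to a factor of two. Both satisfy pure privacy, and so both depend on $K$.
Stability-based methods~\cite{DL09,ST13,ZW22} avoid this dependence when there is
a large gap between two consecutive sorted scores.

The algorithm \lmm{} searches privately for a rank $\ell$ at which the margin
condition holds, and runs the exponential mechanism on the top $\ell$ items. Its
guarantee needs a margin of about $(30\ln\ell+27\ln(1/\delta))/\alpha$. The
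GAP-MAX algorithms~\cite{BDRS18,BKSW19} give bounds of a similar form when a
bound on $\ell$ is supplied. So does Theorem~7 of Cohen et al.~\cite{CLNSS23},
with margin $(10/\alpha)\log(\ell/(\delta\eta))$ for failure probability $\eta$.

Durfee and Rogers~\cite{DR19} add to the top $\ell$ items a dummy item that
signals failure. Translated to our adjacency relation, their threshold
corresponds to a margin of about $(2/\alpha)\ln(\ell/\delta)$. Thus, for
\emph{known} $\ell$, the leading constant in Theorem~\ref{thm:sharp}(a) is
essentially theirs. Their method for choosing $\ell$ from the data costs as much
privacy as a second selection.

Ratios of level sets appear in the restricted exponential mechanism of Brown et
al.~\cite{BGSUZ21} and in the related mechanism of~\cite{AUZ23}. These discard
all outputs below a score threshold fixed in advance and test privately that
doing so is safe. A bound on a volume ratio ensures that the test passes. We take
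from them the idea that such a ratio can replace a count. Our mechanism needs no
threshold, and we prove that the ratio condition is also necessary.

The following example shows the limits of counting near maximizers. Let
$\ln^+z=\max\{0,\ln z\}$, let $K\gg\ell\gg1$, and set
\begin{equation}\label{eq:example}
x_i:=-\frac1\alpha\min\{4\ln^+(i/\ell),\ \ln i\}.
\end{equation}
Consecutive scores differ by at most $4/(\alpha\ell)$, so there is no gap to
exploit. Also $x^{(1)}-x^{(r+1)}\le\ln(r+1)/\alpha$, so the margins quoted above
fail at every rank $r<K$. With probability at least $1-\delta$, \lmm{} therefore
samples from the whole universe. Like the exponential mechanism, it then has
regret $\Omega(\log(K)/\alpha)$ as $K\to\infty$. Remark~\ref{rem:example} shows
that \rmm{} has regret $O(1/\alpha)$.

\section{The Relative Margin Mechanism}

This section introduces relative margins, describes the algorithm, and states
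its guarantees.

\subsection{Relative Margins}

For a rate $\lambda>0$ and $0\le s\le t$, define the \emph{relative margin}
\[
\Gamma_\lambda(s,t):=\lambda(t-s)-\ln\frac{N(t)}{N(s)}.
\]
It measures how far $N$ falls behind exponential growth at rate $\lambda$
between $s$ and $t$. Unlike the margin condition of~\cite{CHS14}, it is
unaffected when every item is replaced by the same number of copies. The next
theorem, proved in Appendix~\ref{app:lower}, shows that every private selector
depends on it.

\begin{theorem}[Lower bound for every input]\label{thm:lower}
Let $\cA$ be a symmetric $(\beta,\zeta)$-private selector, let $x\in\bbR^K$ and
$s\ge0$, and put
\[
\rho_r:=\exp\bigl(\Gamma_{\beta/2}(s,s+2r)\bigr)
=\frac{e^{\beta r}N(s)}{N(s+2r)}.
\]
Then for all integers $w\ge1$ and $k\ge0$,
\[
\Pr\bigl(s-2w<\reg(\cA(x))\le s\bigr)
\le e^{\beta w}\Bigl(\rho_k+\zeta w+\zeta\sum_{r=0}^{k-1}\rho_r\Bigr).
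\]
\end{theorem}

So if a selector often has regret near $s$, the partial sums of the $\rho_r$ must
reach order $1/\zeta$ before any $\rho_k$ becomes small. This suggests aiming
for a rate close to $\alpha/2$ and a relative margin close to $\ln(1/\delta)$.
We fix a slack parameter $\kappa\in(0,1/2]$ and from now on write
\[
\lambda:=\frac{\alpha}{2+10\kappa}.
\]

\begin{condition}[Relative margin condition]\label{cond:margin}
Let $0\le s\le t$ and $\eta\in(0,1)$. A vector $x$ satisfies the
\emph{$(s,t,\eta)$-relative margin condition} if
\[
\Gamma_\lambda(s,t)\ \ge\ \Lambda(t):=\ln\frac{4e^\alpha}{\delta}
+\frac1\kappa\ln\frac{8(2+\kappa\lambda t)^2}{\kappa\eta}.
\]
\end{condition}

The threshold $\Lambda(t)$ involves neither $K$ nor the number of near
maximizers.

\subsection{Algorithm}

As in~\cite{CHS14}, we choose a rank and run the exponential mechanism on the
items up to that rank. The new ingredient is the rule for choosing the rank,
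given in Algorithm~\ref{alg:rmm}.

\begin{algorithm}[t]
\caption{The relative margin mechanism $\rmm(\alpha,\delta,\kappa,x)$}
\label{alg:rmm}
\begin{algorithmic}[1]
\renewcommand{\algorithmicrequire}{\textbf{input}}
\renewcommand{\algorithmicensure}{\textbf{output}}
\REQUIRE Parameters $\alpha>0$, $\delta\in(0,1)$, $\kappa\in(0,1/2]$; scores
$x\in\bbR^K$.
\ENSURE Item $I\in\cU$.
\STATE Set
\[
\lambda:=\frac{\alpha}{2+10\kappa},\quad
\theta:=\frac{\delta}{2e^\alpha},\quad
g(r):=(1+\theta r)^\kappa-1,\quad
\omega(d):=\frac{\kappa}{4(2+\kappa d)^2}.
\]
\STATE Let $m:=\lceil\log_2K\rceil$. For $0\le j\le m$, let $\cU_j$ hold the
$\ell_j:=\min\{2^j,K\}$ best items (ties broken by index), and let
$Z_j:=\sum_{i\in\cU_j}e^{\lambda x_i}$.
\STATE Set $H_{-1}:=1$ and $J:=m$.
\FOR{$j=0,1,\dots,m-1$}
\STATE $B_j:=\ell_j\exp(\lambda x^{(\ell_j+1)})$, \quad $R_j:=Z_j/B_j$, \quad
$d_j:=\lambda(x^{(1)}-x^{(\ell_j+1)})$.
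\STATE $h_j:=\omega(d_j)\max\{0,\,g(R_j)-g(2)\}$, \quad $H_j:=H_{j-1}+h_j$.
\STATE With probability $h_j/H_j$, set $J:=j$ and leave the loop.
\ENDFOR
\RETURN $I\in\cU_J$, drawn with $\Pr(I=i\mid J)=e^{\lambda x_i}/Z_J$.
\end{algorithmic}
\end{algorithm}

The ratio $R_j$ compares the weight of the top $\ell_j$ items with the weight
they would have at the cutoff. Truncation is safe when $R_j$ is at least about
$1/\delta$. The dummy item of~\cite{DR19} makes the same comparison at a single
rank. Three features let us use it at all scales at once.

First, the probability of reaching round $j$ is $1/H_{j-1}$, which involves the
ratios only through their $\kappa$-th powers. Passing any number of rounds
therefore costs only $O(\kappa\alpha)$ in privacy.

Second, the probability of stopping at round $j$ and returning $i$ contains the
factor $e^{\lambda x_i}g(Z_j/B_j)/Z_j$. Raising $Z_j$ makes stopping more likely
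but makes each item less likely. Because $g$ is concave, the whole factor is no
more sensitive than one run of the exponential mechanism.

Third, the algorithm can stop only when $R_j>2$, and each such round uses up a
constant amount of the depth $d_j$. The weights $\omega(d_j)$ of these rounds
thus have a bounded sum, however many rounds there are. This is why not even a
$\log\log\ell$ term appears in Condition~\ref{cond:margin}.

After sorting, the algorithm uses $O(K)$ arithmetic operations. The distribution
of its regret does not depend on the labeling of the items.

\subsection{Privacy and Utility Guarantees}

Throughout, $I$ denotes the output of $\rmm(\alpha,\delta,\kappa,x)$. The first
two theorems are proved in Appendices~\ref{app:privacy} and~\ref{app:utility}.

\begin{theorem}[Privacy guarantee]\label{thm:privacy}
The selector $\rmm(\alpha,\delta,\kappa,\cdot)$ is $(\alpha,\delta)$-private,
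even if $J$ is released along with $I$.
\end{theorem}

\begin{theorem}[Utility guarantee]\label{thm:utility}
Let $x$ satisfy the $(s,t,\eta)$-relative margin condition. Let $A\ge1$ and
$\mu\in[0,\lambda)$ be such that $N(v)\le Ae^{\mu(v-s)}N(s)$ for all
$v\in[s,t]$. Then, with probability at least $1-2\eta$,
\[
\reg(I)\le s+\frac1{\lambda-\mu}\ln\frac{2A\lambda}{(\lambda-\mu)\eta}.
\]
In particular, taking $\mu=0$, with probability at least $1-2\eta$,
\begin{equation}\label{eq:simple}
\reg(I)\le s+\frac1\lambda\ln\frac{2N(t)}{\eta N(s)}.
\end{equation}
\end{theorem}

\begin{remark}
The algorithm is not given $s,t,A,\mu$ or $\eta$. Take $\kappa=2/5$, $s=0$ and
$\delta,\eta\le1/2$. If $N(t)\le\ell$ for
$t=C(1+\ln(\ell/(\delta\eta))/\alpha)$, with $C$ a large universal constant, then
Condition~\ref{cond:margin} holds and~\eqref{eq:simple} gives regret at most
$(6/\alpha)\ln(2\ell/\eta)$. This recovers the utility theorem of~\cite{CHS14}
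up to constants.
\end{remark}

\begin{remark}\label{rem:example}
In example~\eqref{eq:example}, $N(0)=\ell$ and $N(v)\le\ell e^{\alpha v/4}$ for
$v\le t:=4\ln(\ell)/(3\alpha)$. With $\kappa=1/10$ we have $\lambda=\alpha/3$ and
$\Gamma_\lambda(0,t)\ge\ln(\ell)/9$, which exceeds $\Lambda(t)$ once $\ell$ is
large in terms of $\alpha,\delta,\eta$. Taking $A=1$ and $\mu=\alpha/4$ gives
regret at most $(12/\alpha)\ln(8/\eta)$, a bound free of $K$, $\ell$ and
$\delta$.
\end{remark}

Theorems~\ref{thm:lower} and~\ref{thm:utility} match closely enough to give our
main result, which is also proved in Appendix~\ref{app:utility}. It assumes no
margin condition.

\begin{theorem}[Instance optimality]\label{thm:optimal}
Let $\alpha\in(0,1]$, $\eta\in(0,1)$, $t\ge0$ and $x\in\bbR^K$. Put
\[
\beta:=\frac{1-\kappa}{1+5\kappa}\,\alpha,\qquad
T:=\frac{10(2+t)}{\alpha\kappa\eta},\qquad
\zeta:=\delta^{1-\kappa/8}\,T^{-10/\kappa},\qquad
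\Delta:=\frac{3}{\kappa\lambda}\ln\frac7{\kappa\eta}.
\]
\begin{enumerate}
\item[(a)] If some $(\beta,\zeta)$-private selector $\cA$ has
$\suc_\cA(x,t)\ge\eta$, then
\[
\Pr\bigl(\reg(I)\le t+\Delta\bigr)\ge1-2\eta.
\]
\item[(b)] If $x\in\bbZ^K$, then for every $(\lambda,\zeta)$-private selector
$\cA$,
\[
\Pr\bigl(\reg(I)\le t\bigr)\ge\suc_\cA(x,t)-4\eta.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
We have $\beta\ge(1-6\kappa)\alpha$, $\lambda\ge(1-5\kappa)\alpha/2$ and
$\zeta\ge\min\{\delta,T^{-80/\kappa^2}\}$. So the competitor may use the same
$\delta$ as \rmm{} whenever $\delta\le T^{-80/\kappa^2}$. If $f$ takes values in
$[0,1]$, only $t\le n$ matters, and this holds for large $n$ when
$\alpha,\kappa,\eta$ are fixed and $\delta=n^{-\omega(1)}$. We have not
optimized the exponents.
\end{remark}

No algorithm can do without a polynomial dependence of $\zeta$ on $t$, even with
a much larger privacy budget and any amount of additional regret.

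\begin{theorem}[Price of adaptivity]\label{thm:adapt}
For all $\alpha,\beta>0$ there are $c,t_0>0$ such that, whenever
$t_0\le t\le t'$, the following holds for some $K$. For every
$(\alpha,e^{-\alpha}/40)$-private selector $\cM$, there are $x\in\bbZ^K$ and a
$(\beta,t^{-c})$-private selector $\cA$ with
\[
\suc_\cA(x,t)\ge\frac9{10}\qquad\text{and}\qquad\suc_\cM(x,t')\le\frac15.
\]
\end{theorem}

Our last theorem returns to the margin condition of~\cite{CHS14} and locates the
point at which it starts to be useful.

\begin{theorem}[Sharp margin threshold]\label{thm:sharp}
Fix $\alpha\in(0,1]$ and $\epsilon,\eta\in(0,1)$. There is $\delta_0>0$ such that
the following hold for all $\delta\in(0,\delta_0]$ and all integers $\ell\ge1$.
\begin{enumerate}
\item[(a)] Let $\kappa=\epsilon/20$. If
$N\bigl((2+\epsilon)\ln(\ell/\delta)/\alpha\bigr)\le\ell$, then
$\reg(I)\le(2+\epsilon)\ln(2\ell/\eta)/\alpha$ with probability at least
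$1-2\eta$.
\item[(b)] For every $t\ge0$ there are $K$ and $x\in\bbZ^K$ with
$N\bigl((2-\epsilon)\ln(\ell/\delta)/\alpha\bigr)\le\ell$ such that
$\suc_\cA(x,t)\le\eta$ for every $(\alpha,\delta)$-private selector $\cA$.
\end{enumerate}
\end{theorem}

Theorems~\ref{thm:adapt} and~\ref{thm:sharp} are proved in
Appendix~\ref{app:lower}.

\section{Illustrative Applications}

In both applications of~\cite{CHS14}, a count can now be replaced by a ratio.
In this section $\alpha\le1$, $\delta\le1/2$, $\kappa=2/5$ and $\eta=\delta/2$.
Then $\lambda=\alpha/6$ and $\Lambda(t)=O(\log(n/\delta))$ for $t\le n$. We write
$C$ for a sufficiently large universal constant.

\subsection{Private Frequent Itemset Mining}

Each of $n$ users buys at most $b$ products from a known catalogue. The universe
consists of all sets of $r$ products, and $f(i,D)$ is the fraction of users who
buy everything in $i$~\cite{BLST10}. Let $f_{\max}$ be the largest frequency,
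$L$ the number of itemsets with positive frequency, and $L_\sigma$ the number
with frequency at least $f_{\max}-\sigma$.

\begin{corollary}
Let $0\le\sigma<f_{\max}$ and $A:=L/L_\sigma$. If
$f_{\max}\ge\sigma+C\ln(nA/\delta)/(n\alpha)$, then with probability at least
$1-\delta$,
\[
f(I,D)\ge f_{\max}-\sigma-\frac{6\ln(4A/\delta)}{n\alpha}.
\]
\end{corollary}
\begin{proof}
Take $s=n\sigma$ and $t=nf_{\max}-1$, so that $N(s)=L_\sigma$ and $N(t)=L$. The
hypothesis gives Condition~\ref{cond:margin}, and~\eqref{eq:simple} applies.
\end{proof}

The bound in~\cite{CHS14} has $\log L$ in place of $\log A$. Suppose, for
instance, that $nf_{\max}$ users buy the same bundle of $b$ products. Then
$\binom br\le L_0\le L\le n\binom br$. With $\sigma=0$ we get $\log A\le\log n$,
whereas $\log L\ge r\log(b/r)$.

\subsection{Private PAC Learning}

Let $\cH$ be a finite hypothesis class and let $f$ be the empirical accuracy on
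$n$ independent examples~\cite{KLNRS11}. Suppose that, with probability at least
$1-\delta'$, every empirical error is within $\xi$ of the true error $\err(h)$.
Write $\err^*:=\min_h\err(h)$ and, in the spirit of the shell bounds
of~\cite{LM04}, let $\cH(v):=\{h:\err(h)\le\err^*+v\}$.

\begin{corollary}
Let $\xi\le v\le1$ and $A:=|\cH(v)|/|\cH(\xi)|$. If
$v\ge5\xi+C\ln(nA/\delta)/(n\alpha)$, then with probability at least
$1-\delta'-\delta$,
\[
\err(I)\le\err^*+5\xi+\frac{6\ln(4A/\delta)}{n\alpha}.
\]
\end{corollary}
\begin{proof}
On the event of uniform convergence, $\reg(h)/n$ is within $2\xi$ of
$\err(h)-\err^*$. For $s=3n\xi$ and $t=n(v-2\xi)$ this gives
$N(s)\ge|\cH(\xi)|$ and $N(t)\le|\cH(v)|$. Condition~\ref{cond:margin} follows,
and~\eqref{eq:simple} applies.
\end{proof}

The corresponding bound in~\cite{CHS14} depends on the size of a shell, which
diverges as a parametric class is discretized more finely. The ratio $A$ stays
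bounded whenever the normalized shell sizes converge to positive volumes.

\section{Additional Related Work}

Worst-case lower bounds for selection come from packing
arguments~\cite{HT10,CHS14} and from fingerprinting~\cite{BU17,SU17}.
Theorem~\ref{thm:lower} refines the packing argument by using symmetry after
every step of a path between inputs. Asi and Duchi~\cite{AD20} study instance
optimality for private estimation, with local minimax and unbiased benchmarks.
McKenna and Sheldon~\cite{MS20} study optimality among symmetric selectors under
pure privacy.

Random stopping is central to private selection from private
candidates~\cite{LT19,PS22,CLNSS23}. Our exponent $\kappa$ plays a role similar
to that of the exponent of the random pass probability in~\cite{CLNSS23}: it
makes waiting cheap in privacy at some cost in confidence.

Other algorithms rely on a promise about how the scores can change between
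neighboring datasets. Examples are bounded growth~\cite{BNS13}, bounded total
change~\cite{CLNSS23}, and the structural hypotheses of~\cite{MY26}. They need
not be private for all adjacent score vectors, so they lie outside our benchmark
and may do better when their promise holds.

\section{Conclusion and Future Work}

The growth rate of the number of near maximizers determines the regret of
general-purpose private maximization on each input, and one simple mechanism
attains that regret up to a small loss in the privacy parameters. We leave open
the best exponent of $T$ in Theorem~\ref{thm:optimal}, and whether the factor of
two between the budgets in its two parts can be reduced. It would also be useful
to implement the mechanism efficiently on universes that are given implicitly.

\begin{thebibliography}{99}

\bibitem{AD20} H.~Asi and J.~C. Duchi. Near instance-optimality in differential
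privacy. arXiv:2005.10630, 2020.

\bibitem{AUZ23} H.~Asi, J.~Ullman, and L.~Zakynthinou. From robustness to privacy
and back. In \emph{ICML}, 2023.

\bibitem{BU17} M.~Bafna and J.~Ullman. The price of selection in differential
privacy. In \emph{COLT}, 2017.

\bibitem{BNS13} A.~Beimel, K.~Nissim, and U.~Stemmer. Private learning and
sanitization: Pure vs.\ approximate differential privacy. In \emph{RANDOM}, 2013.

\bibitem{BLST10} R.~Bhaskar, S.~Laxman, A.~Smith, and A.~Thakurta. Discovering
frequent patterns in sensitive data. In \emph{KDD}, 2010.

\bibitem{BGSUZ21} G.~Brown, M.~Gaboardi, A.~Smith, J.~Ullman, and
L.~Zakynthinou. Covariance-aware private mean estimation without private
covariance estimation. In \emph{NeurIPS}, 2021.

\bibitem{BDRS18} M.~Bun, C.~Dwork, G.~N. Rothblum, and T.~Steinke. Composable and
versatile privacy via truncated CDP. In \emph{STOC}, 2018.

\bibitem{BKSW19} M.~Bun, G.~Kamath, T.~Steinke, and Z.~S. Wu. Private hypothesis
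selection. In \emph{NeurIPS}, 2019.

\bibitem{CHS14} K.~Chaudhuri, D.~Hsu, and S.~Song. The large margin mechanism for
differentially private maximization. In \emph{NIPS}, 2014. arXiv:1409.2177.

\bibitem{CLNSS23} E.~Cohen, X.~Lyu, J.~Nelson, T.~Sarl\'os, and U.~Stemmer.
Generalized private selection and testing with high confidence. In \emph{ITCS},
2023. arXiv:2211.12063.

\bibitem{DR19} D.~Durfee and R.~Rogers. Practical differentially private top-$k$
selection with pay-what-you-get composition. In \emph{NeurIPS}, 2019.

\bibitem{DKMMN06} C.~Dwork, K.~Kenthapadi, F.~McSherry, I.~Mironov, and M.~Naor.
Our data, ourselves: Privacy via distributed noise generation. In
\emph{EUROCRYPT}, 2006.

\bibitem{DL09} C.~Dwork and J.~Lei. Differential privacy and robust statistics.
In \emph{STOC}, 2009.

\bibitem{DMNS06} C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith. Calibrating
noise to sensitivity in private data analysis. In \emph{TCC}, 2006.

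\bibitem{HT10} M.~Hardt and K.~Talwar. On the geometry of differential privacy.
In \emph{STOC}, 2010.

\bibitem{KLNRS11} S.~P. Kasiviswanathan, H.~K. Lee, K.~Nissim, S.~Raskhodnikova,
and A.~Smith. What can we learn privately? \emph{SIAM Journal on Computing},
40(3):793--826, 2011.

\bibitem{LM04} J.~Langford and D.~McAllester. Computable shell decomposition
bounds. \emph{Journal of Machine Learning Research}, 5:529--547, 2004.

\bibitem{LT19} J.~Liu and K.~Talwar. Private selection from private candidates.
In \emph{STOC}, 2019.

\bibitem{MS20} R.~McKenna and D.~Sheldon. Permute-and-flip: A new mechanism for
differentially private selection. In \emph{NeurIPS}, 2020.

\bibitem{MT07} F.~McSherry and K.~Talwar. Mechanism design via differential
privacy. In \emph{FOCS}, 2007.

\bibitem{MY26} S.~Moran and C.~Yan. Nearly linear private learning of Littlestone
classes. arXiv:2610.23160, 2026.

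\bibitem{PS22} N.~Papernot and T.~Steinke. Hyperparameter tuning with R\'enyi
differential privacy. In \emph{ICLR}, 2022.

\bibitem{ST13} A.~Smith and A.~Thakurta. Differentially private feature selection
via stability arguments, and the robustness of the lasso. In \emph{COLT}, 2013.

\bibitem{SU17} T.~Steinke and J.~Ullman. Tight lower bounds for differentially
private selection. In \emph{FOCS}, 2017.

\bibitem{ZW22} Y.~Zhu and Y.-X. Wang. Adaptive private-$k$-selection with
adaptive $k$ and application to multi-label PATE. In \emph{AISTATS}, 2022.

\end{thebibliography}

\appendix

\section{Privacy Analysis}\label{app:privacy}

We regard $B_j,R_j,d_j,h_j,H_j$ as defined for all $j<m$, whether or not the loop
reaches round $j$. They are deterministic functions of $x$. Write
$\omega_j:=\omega(d_j)$, and call a round $j<m$ \emph{active} if $R_j>2$.
Inactive rounds have $h_j=0$. Since $1-h_j/H_j=H_{j-1}/H_j$,
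\begin{equation}\label{eq:stop}
\Pr(J>j)=\frac1{H_j},\qquad\Pr(J=j)=\frac{h_j}{H_{j-1}H_j}\qquad(0\le j<m).
\end{equation}
The function $g$ is increasing and concave, with $g(0)=0$ and
$g(r)\le\kappa\theta r$. The function $\omega$ is decreasing on $[0,\infty)$ and
satisfies
\begin{equation}\label{eq:omega}
|(\ln\omega)'|\le\kappa,\qquad\int_0^\infty\omega(z)\,dz=\frac18.
\end{equation}

\subsection{Counting Active Rounds}

\begin{lemma}\label{lem:active}
For every $x$, we have $\sum_{j\ \mathrm{active}}\omega_j\le1/2$.
\end{lemma}
\begin{proof}
Note that $R_j\ge1$ and $R_0=e^{d_0}$. If $j+1<m$, then $Z_{j+1}\le Z_j+B_j$ and
$B_{j+1}=2B_je^{d_j-d_{j+1}}$, so
\[
R_{j+1}e^{-d_{j+1}}\le\frac{R_j+1}2\,e^{-d_j}.
\]
The factor $(R_j+1)/2$ is always at most $R_j$, and it is at most $3R_j/4$ when
$j$ is active. If $j$ is the $k$-th active round, it follows that
$2<R_j\le(3/4)^{k-1}e^{d_j}$, and hence $d_j\ge k\ln(4/3)\ge k/4$. The sum is
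therefore at most $\sum_{k\ge1}\omega(k/4)\le4\int_0^\infty\omega=1/2$.
\end{proof}

\subsection{Stability of the Stopping Rule}

Fix adjacent $x,x'$, and use primes for quantities computed from $x'$. Both $Z_j$
and $B_j$ are sums of terms $\exp(\lambda x^{(r)})$ with fixed ranks $r$, so each
changes by a factor of at most $e^\lambda$. Also $|d_j-d_j'|\le2\lambda$.
Together with~\eqref{eq:omega}, this gives
\begin{equation}\label{eq:sens}
R_j\le e^{2\lambda}R_j',\qquad\omega_j\le e^{2\kappa\lambda}\omega_j'.
\end{equation}

\begin{lemma}\label{lem:H}
For $-1\le j<m$, we have
$e^{-4\kappa\lambda}\le H_j/H_j'\le e^{4\kappa\lambda}$.
\end{lemma}
\begin{proof}
Put $c:=e^{2\kappa\lambda}$. By~\eqref{eq:sens}, $1+g(R_k)\le c(1+g(R_k'))$ for
every $k<m$. Since $1+g(2)\le2$,
\[
g(R_k)-g(2)\le c\bigl(g(R_k')-g(2)\bigr)+2(c-1).
\]
For a round $k$ that is active for $x$, this implies
$h_k\le c^2h_k'+2(c-1)\omega_k$. Summing over such $k\le j$ and using
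Lemma~\ref{lem:active},
\[
H_j\le1+c^2(H_j'-1)+(c-1)\le c^2H_j'.
\]
Exchanging $x$ and $x'$ gives the other inequality.
\end{proof}

The next lemma is the cancellation between stopping and sampling.

\begin{lemma}\label{lem:cancel}
For $0\le j<m$, we have $g(R_j)/Z_j\le e^\lambda g(R_j')/Z_j'$.
\end{lemma}
\begin{proof}
Let $\Psi(Z,B):=g(Z/B)/Z$. It is nonincreasing in $B$ because $g$ is increasing.
It is nonincreasing in $Z$ because $g(r)/r$ is nonincreasing. Hence
\[
\Psi(Z_j,B_j)\le\Psi(e^{-\lambda}Z_j',e^{-\lambda}B_j')
=e^\lambda\Psi(Z_j',B_j').\qedhere
\]
\end{proof}

\subsection{Privacy of Algorithm~\ref{alg:rmm}}

\begin{proof}[Proof of Theorem~\ref{thm:privacy}]
Let $P$ be the law of $(J,I)$ on input $x$. Define a measure $F$ on pairs by
\[
F(j,i):=\frac{\omega_j}{H_{j-1}H_j}\cdot\frac{g(R_j)}{Z_j}\cdot e^{\lambda x_i}
\qquad\text{for active $j$ and $i\in\cU_j$},
\]
by $F(m,i):=P(m,i)=e^{\lambda x_i}/(H_{m-1}Z_m)$, and by $F(j,i):=0$ otherwise.
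By~\eqref{eq:stop}, $P$ is obtained from $F$ by replacing $g(R_j)$ with
$g(R_j)-g(2)$. So $P\le F$, and by Lemma~\ref{lem:active} the total mass of $F-P$
is at most $g(2)/2\le\kappa\theta$. The same holds for $P'$ and $F'$.

Suppose first that $F(j,i)$ and $F'(j,i)$ are both positive. If $j<m$, then
\eqref{eq:sens} and Lemmas~\ref{lem:H} and~\ref{lem:cancel} give
\[
\frac{F(j,i)}{F'(j,i)}
\le e^{2\kappa\lambda}\cdot e^{8\kappa\lambda}\cdot e^\lambda\cdot e^\lambda
=e^\alpha.
\]
If $j=m$, the ratio is at most $e^{4\kappa\lambda+2\lambda}\le e^\alpha$.

Now consider the pairs with $F(j,i)>0=F'(j,i)$. For these, $j<m$ is active for
$x$ and $i\in\cU_j$. From $g(R_j)\le\kappa\theta R_j$ we get
\[
F(j,i)\le\kappa\theta\omega_j\,e^{\lambda x_i}/B_j.
\]
Fix $j$. There are two cases.
\begin{itemize}
\item If $j$ is inactive for $x'$, then $R_j\le2e^{2\lambda}$, and the pairs have
total mass at most
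$\kappa\theta\omega_jR_j\le2e^{2\lambda}\kappa\theta\omega_j$.
\item If $j$ is active for $x'$, then $i\notin\cU_j'$, so
$x_i\le(x')^{(\ell_j+1)}+1\le x^{(\ell_j+1)}+2$. There are at most $\ell_j$ such
items, and their total mass is at most $e^{2\lambda}\kappa\theta\omega_j$.
\end{itemize}
By Lemma~\ref{lem:active}, all these pairs together have mass at most
$e^{2\lambda}\kappa\theta\le e^\alpha\kappa\theta$. Thus, for any set $S$ of
pairs,
\[
P(S)\le F(S)\le e^\alpha F'(S)+e^\alpha\kappa\theta
\le e^\alpha P'(S)+2e^\alpha\kappa\theta\le e^\alpha P'(S)+\delta.\qedhere
\]
\end{proof}

\section{Utility Analysis}\label{app:utility}

\subsection{Regret under a Relative Margin}

\begin{proof}[Proof of Theorem~\ref{thm:utility}]
Let $j$ be the least index with $\ell_j\ge N(t)$, so that $\ell_j\le2N(t)$. We
first show that $\Pr(J>j)\le\eta$. This is trivial if $j=m$, so let $j<m$.

The item of rank $\ell_j+1$ has regret greater than $t$, so
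$y:=d_j-\lambda t>0$. The set $\cU_j$ contains all items of regret at most $s$.
Therefore
\[
R_j\ge\frac{N(s)e^{-\lambda s}}{2N(t)e^{-d_j}}
=\frac12e^{\Gamma_\lambda(s,t)+y}.
\]
By definition,
$e^{\Lambda(t)}=(2/\theta)\bigl(2/(\eta\,\omega(\lambda t))\bigr)^{1/\kappa}$.
Condition~\ref{cond:margin} and~\eqref{eq:omega} now give
\[
(\theta R_j)^\kappa\ge\frac{2e^{\kappa y}}{\eta\,\omega(\lambda t)}
\ge\frac2{\eta\,\omega_j}\ge4.
\]
Hence
$h_j\ge\omega_j((\theta R_j)^\kappa-2)\ge\omega_j(\theta R_j)^\kappa/2\ge1/\eta$,
and~\eqref{eq:stop} gives $\Pr(J>j)\le\eta$.

Next, condition on any value $J\le j$. For every $v\ge s$, the number of items in
$\cU_J$ with regret at most $v$ is at most
\[
\min\{N(v),2N(t)\}\le2Ae^{\mu(v-s)}N(s).
\]
Let $u\ge s$. If $\cU_J$ has no item of regret greater than $u$, then
$\reg(I)\le u$. Otherwise $\cU_J$ contains all $N(s)$ items of regret at most
$s$. Writing $e^{-\lambda\reg(i)}=\int_{\reg(i)}^\infty\lambda e^{-\lambda v}dv$
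and summing over the items of $\cU_J$ with regret greater than $u$, we obtain
\[
\Pr(\reg(I)>u\mid J)
\le\frac{\int_u^\infty\lambda e^{-\lambda v}\cdot2Ae^{\mu(v-s)}N(s)\,dv}
{N(s)e^{-\lambda s}}
=\frac{2A\lambda}{\lambda-\mu}e^{-(\lambda-\mu)(u-s)}.
\]
The right side equals $\eta$ when $u$ is the claimed bound. For
\eqref{eq:simple}, take $\mu=0$ and $A=N(t)/N(s)$.
\end{proof}

\subsection{Comparison with an Arbitrary Selector}

In both parts of Theorem~\ref{thm:optimal} we may replace $\cA$ by $\bar\cA$ and
assume that it is symmetric. Since $\alpha\le1$ and $\kappa\le1/2$,
\[
\frac\alpha7\le\lambda\le\beta=2(1-\kappa)\lambda\le2\lambda\le1,
\qquad T\ge\frac{20}{\alpha\kappa\eta}\ge40.
\]

\begin{proof}[Proof of Theorem~\ref{thm:optimal}(a)]
We find a band of regrets that $\cA$ hits often, deduce from
Theorem~\ref{thm:lower} that $N$ grows slowly beyond it, and apply
Theorem~\ref{thm:utility}.

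\emph{Choosing a band.} Let $w:=\lceil1/\beta\rceil$, so that $\beta w\le2$ and
$w\le T$. The intervals $(t-2w(b+1),\,t-2wb]$, for integers $b\ge0$, cover
$[0,t]$. Since $\sum_{b\ge0}(b+2)^{-2}<1$, there is a $b$ such that the regret of
$\cA(x)$ lies in the $b$-th interval with probability at least $\eta/(b+2)^2$.
Put
\[
s:=t-2wb,\qquad q:=\frac{\eta}{e^2(b+2)^2}.
\]
Regrets are nonnegative, so $s\ge0$. Hence $b\le t$ and $q/2\ge T^{-2}$. With
$\rho_r$ as in Theorem~\ref{thm:lower}, that theorem gives
\begin{equation}\label{eq:q}
q\le\rho_{k'}+\zeta\Bigl(w+\sum_{r<k'}\rho_r\Bigr)
\qquad\text{for all integers $k'\ge0$}.
\end{equation}

\emph{Bounding the sum.} Let $k$ be the least nonnegative integer such that $x$
satisfies the $(s,s+2k,\eta)$-relative margin condition. It exists because
$N\le K$ and $\Lambda$ grows logarithmically. We have
$\Gamma_\lambda(s,s+2r)=\ln\rho_r+2\kappa\lambda r$, so
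\[
\rho_r<\exp\bigl(\Lambda(s+2r)-2\kappa\lambda r\bigr)\qquad\text{for $r<k$}.
\]
For $z\ge0$,
\begin{equation}\label{eq:elem}
2+z\le(2/\kappa)(1+\kappa z/2)\le(2/\kappa)e^{\kappa z/2}.
\end{equation}
Thus
$2+\kappa\lambda(s+2r)\le(2+t)(1+\kappa\lambda r)
\le(2+t)(2/\kappa)e^{\kappa^2\lambda r/2}$.
Using $32(2+t)^2/(\kappa^3\eta)\le T^3$ and $4e^\alpha\le11$, we obtain
\[
\rho_r\le11\,\delta^{-1}T^{3/\kappa}e^{-\kappa\lambda r}\qquad\text{for $r<k$}.
\]
Also $\rho_r\le e^{2\lambda r}$, because $N$ is nondecreasing. The geometric mean
of these two bounds, with weights $1-\kappa/8$ and $\kappa/8$, gives
\[
\rho_r\le11\,\delta^{\kappa/8-1}T^{3/\kappa}e^{-\kappa\lambda r/2}
\qquad\text{for $r<k$}.
\]
Since $\sum_{r\ge0}e^{-\kappa\lambda r/2}\le1+2/(\kappa\lambda)\le T$,
\[
\zeta\Bigl(w+\sum_{r<k}\rho_r\Bigr)
\le T^{-10/\kappa}\bigl(T+11T^{3/\kappa+1}\bigr)
\le T^{2-7/\kappa}\le T^{-2}\le\frac q2.
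\]

\emph{Applying the utility guarantee.} By~\eqref{eq:q}, we now have
$\rho_r\ge q/2$ for all $r\le k$. Given $v\in[s,s+2k]$, take
$r=\lceil(v-s)/2\rceil$ to get
\[
N(v)\le N(s+2r)\le\frac2qe^{\beta r}N(s)
\le\frac{2e}q\,e^{(1-\kappa)\lambda(v-s)}N(s).
\]
Apply Theorem~\ref{thm:utility} on $[s,s+2k]$ with $A=2e/q$ and
$\mu=(1-\kappa)\lambda$. With probability at least $1-2\eta$,
\[
\reg(I)\le s+\frac1{\kappa\lambda}\ln\frac{4e^3(b+2)^2}{\kappa\eta^2}.
\]
Finally, $s\le t-b/\lambda$ because $2w\ge1/\lambda$, and
$(b+2)^2\le4\kappa^{-2}e^{\kappa b}$ by~\eqref{eq:elem}. The terms in $b$ cancel,
and as $16e^3<7^3$ the bound is at most
\[
t+\frac1{\kappa\lambda}\ln\frac{16e^3}{\kappa^3\eta^2}\le t+\Delta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:optimal}(b)]
Write $p:=\suc_\cA(x,t)$, $p^*:=\Pr(\reg(I)\le t)$ and $L:=\lceil\Delta\rceil$.
We may assume $p\ge\eta$. Since $\lambda\le\beta$, part (a) applies to $\cA$ and
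gives $\Pr(\reg(I)>t+L)\le2\eta$.

If $\suc_\cA(x,t-L)\ge\eta$, then $t-L\ge0$, and part (a) also applies with $t-L$
in place of $t$, because this change only increases $\zeta$. Then
$p^*\ge1-2\eta$ and we are done. So assume $\suc_\cA(x,t-L)<\eta$.

For an integer $u$, let $n_u$ be the number of items with regret $u$. Let $a_u$
and $c_u$ be the probabilities that $\cA$ and \rmm, respectively, return such an
item. We claim that for integers $u\in(t-L,t]$ and $v\in(t,t+L]$,
\begin{equation}\label{eq:mlr}
a_uc_v\le c_ua_v+2Le^{2\lambda L}\zeta.
\end{equation}
This is trivial unless $n_*:=\min\{n_u,n_v\}$ is positive. Put $d:=v-u\le2L$.
Whenever $\cU_J$ contains an item of regret $v$, it contains all items of regret
$u$. Hence
\begin{equation}\label{eq:ours}
c_v/n_v\le e^{-\lambda d}c_u/n_u.
\end{equation}
Exchange the scores of $n_*$ items of regret $u$ with those of $n_*$ items of
regret $v$. This relabeling moves $x$ by distance $d$, so symmetry
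and~\eqref{eq:group} give
\[
n_*a_u/n_u\le e^{\lambda d}(n_*a_v/n_v+d\zeta).
\]
Multiply by $n_uc_v/n_*$, which is at most $\max\{c_u,c_v\}\le1$
by~\eqref{eq:ours}. Applying~\eqref{eq:ours} to the first term on the right
proves~\eqref{eq:mlr}.

Let $a_-,c_-$ denote the sums over $(t-L,t]$, and $a_+,c_+$ the sums over
$(t,t+L]$. We have $L\le1+2T\ln T\le T^2$ and
$e^{2\lambda L}\le e\,(7/(\kappa\eta))^{6/\kappa}\le T^{6/\kappa}$.
Summing~\eqref{eq:mlr} over the $L^2$ pairs yields
\[
a_-c_+\le c_-a_++2T^{6-4/\kappa}\le c_-a_++\eta.
\]
Now $p\le a_-+\eta$ and $1-p^*\le c_++2\eta$, while $c_-\le p^*$ and
$a_+\le1-p$. Therefore
\[
p(1-p^*)\le a_-c_++3\eta\le p^*(1-p)+4\eta,
\]
which rearranges to $p^*\ge p-4\eta$.
\end{proof}

\section{Proofs of Lower Bounds}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We merge the items of the band into one tie, and then let the tie absorb the
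items below it step by step. Put $c:=x^{(1)}-s$. For integers $r\ge0$, define
\[
E_r:=\{i:c-2r\le x_i<c+2w\},\qquad
y_i^r:=\begin{cases}
x_i&\text{if }x_i\ge c+2w,\\
\min\{x_i+w+r,\ c+w-r\}&\text{otherwise}.
\end{cases}
\]
The event to be bounded is $\cA(x)\in E_0$, so we may assume $E_0\ne\emptyset$.
We have $\|x-y^0\|_\infty\le w$ and $\|y^r-y^{r+1}\|_\infty\le1$.

In $y^r$, all items of $E_r$ have score $c+w-r$, so $\cA(y^r)$ gives them a
common probability $q_r$. Since $E_r\subseteq E_{r+1}$, privacy applied to the
set $E_r$ gives
\[
|E_r|q_r\le e^\beta|E_r|q_{r+1}+\zeta.
\]
Iterating and using $q_k\le1/|E_k|$,
\[
q_0\le\frac{e^{\beta k}}{|E_k|}+\zeta\sum_{r<k}\frac{e^{\beta r}}{|E_r|}.
\]
Moreover,
\[
\frac{|E_0|}{|E_r|}=\frac{N(s)-N(s-2w)}{N(s+2r)-N(s-2w)}\le\frac{N(s)}{N(s+2r)}.
\]
Thus $\Pr(\cA(y^0)\in E_0)=|E_0|q_0\le\rho_k+\zeta\sum_{r<k}\rho_r$.
Applying~\eqref{eq:group} to $x$ and $y^0$ finishes the proof.
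\end{proof}

The remaining lower bounds use the following lemma, whose conclusion does not
depend on the number of groups.

\begin{lemma}\label{lem:stairs}
Let $\cA$ be a symmetric $(\alpha,\delta)$-private selector, $k\ge1$ an integer,
and $Q\ge1$. Let $E_0,\dots,E_M$ be disjoint nonempty sets of items, on each of
which $x$ is constant. Let $V\subseteq\{0,\dots,M-1\}$. Suppose that for each
$u\in V$, the scores on $E_u$ and $E_{u+1}$ differ by at most $2k$, and
$|E_{u+1}|\ge Q|E_u|$. Then
\[
\Pr\Bigl(\cA(x)\in\bigcup_{u\in V}E_u\Bigr)
\le2e^{\alpha k}\Bigl(\frac1Q+k\delta\Bigr).
\]
\end{lemma}
\begin{proof}
Consider the indices $u\in V$ of one parity. The sets $E_u\cup E_{u+1}$ are then
disjoint. Form $y$ by giving all items in each of these sets the midpoint of its
two scores, so that $\|x-y\|_\infty\le k$. By symmetry,
$\Pr(\cA(y)\in E_u)\le\Pr(\cA(y)\in E_{u+1})/Q$. Hence the union of these $E_u$
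has probability at most $1/Q$ under $\cA(y)$. Apply~\eqref{eq:group} and add the
bounds for the two parities.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adapt}]
We construct inputs on which finding a place to truncate is itself a hard
selection problem. We may assume that $\cM$ is symmetric. Let
$Q:=\lceil40e^\alpha\rceil$. For $k=1$ and $\delta=e^{-\alpha}/40$, the bound in
Lemma~\ref{lem:stairs} is at most $1/10$. Put
\[
W:=\Bigl\lfloor\frac{\ln t}{\ln(2Q)}\Bigr\rfloor,\qquad
G:=\sum_{u=0}^{W-1}Q^u.
\]
Then $GW\le(2Q)^W\le t$, and $W\ge4$ if $t_0$ is large. Choose an integer
$M>t'$, and let the universe consist of groups $E_0,\dots,E_M$ with $|E_u|=Q^u$.

\emph{The inputs.} For $a=(a_0,\dots,a_{G-1})\in\bbR^G$, define $x(a)$ as
follows. If $u=bW+r$ with $0\le b<G$ and $1\le r<W$, the items of $E_u$ have
score
\[
-bW-\min\{W,\max\{r,a_b\}\}.
\]
For all other $u$ they have score $-u$. Adjacent vectors $a$ give adjacent
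vectors $x(a)$. The scores on $E_u$ and $E_{u+1}$ differ by at most one, unless
$u=bW$ for some $b<G$. In that case they differ by $\min\{W,\max\{1,a_b\}\}$.

\emph{Failure of $\cM$.} Define a selector $\cS$ on $\bbR^G$ that runs
$\cM(x(a))$, returns $b$ if the result lies in $E_{bW}$ for some $b<G$, and
returns $0$ otherwise. It has the privacy parameters of $\cM$. Let $a^*$ have
exactly $Q^u$ entries equal to $W-u$, for $0\le u<W$. By Lemma~\ref{lem:stairs},
$\bar\cS(a^*)$ picks an entry of value at least $2$ with probability at most
$1/10$. So there is a rearrangement $a$ of $a^*$ on which the same is true of
$\cS$. For $x:=x(a)$ this means
\[
\Pr\Bigl(\cM(x)\in\bigcup_{b:\,a_b\ge2}E_{bW}\Bigr)\le\frac1{10}.
\]
Every other group $E_u$ with $u<M$ has score within one of $E_{u+1}$. By
Lemma~\ref{lem:stairs}, these groups have total probability at most $1/10$. The
last group has regret $M>t'$, so $\suc_\cM(x,t')\le1/5$.

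\emph{The competitor.} Let $b$ be the index with $a_b=W$, and let
$\ell:=|E_0|+\dots+|E_{bW}|$. Then $x^{(\ell)}-x^{(\ell+1)}=W$, and the top $\ell$
items have regret at most $bW\le t$. We use a standard stability
test~\cite{DL09,ST13} at this fixed rank. On input $y$, the selector $\cA$ adds
Laplace noise of scale $2/\beta$ to $y^{(\ell)}-y^{(\ell+1)}$. If the result
exceeds $W/2$, it returns a uniformly random item among the top $\ell$.
Otherwise it returns a uniformly random item of $\cU$.

The outcome of the test is $(\beta,0)$-private. If $y^{(\ell)}-y^{(\ell+1)}>2$,
every adjacent vector has the same top $\ell$ items. If not, the test passes on
$y$ with probability at most $e^{\beta-\beta W/4}$. Hence $\cA$ is
$(\beta,e^{\beta-\beta W/4})$-private. Also
$\suc_\cA(x,t)\ge1-e^{-\beta W/4}$. The theorem follows with
$c:=\beta/(5\ln(2Q))$ and $t_0$ sufficiently large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
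(a) Let $z:=\ln(\ell/\delta)$ and $t:=(2+\epsilon)z/\alpha$. Here
$\lambda=\alpha/(2+\epsilon/2)$, so $(1+\epsilon/5)z\le\lambda t\le2z$. Since
$N(t)/N(0)\le\ell$,
\[
\Gamma_\lambda(0,t)-\Lambda(t)\ge\frac{\epsilon z}5-\ln(4e)
-\frac1\kappa\ln\frac{8(2+z)^2}{\kappa\eta}.
\]
This is nonnegative for all $z\ge\ln(1/\delta_0)$ if $\delta_0$ is small enough.
Now apply~\eqref{eq:simple}.

(b) For an integer $k\ge1$, let $Q(k):=\lceil8e^{\alpha k}/\eta\rceil$. Fix
$k_0$ so large that $2k_0/\ln Q(k_0)\ge(2-\epsilon)/\alpha$, and put
$k_1:=\lfloor(1-\epsilon/4)\ln(1/\delta)/\alpha\rfloor$. If $\delta_0$ is small
enough, then
\[
2k_1-4k_0>\frac{2-\epsilon}\alpha\ln\frac1\delta,\qquad\text{and}\qquad
ke^{\alpha k}\delta\le\frac\eta8\quad\text{for }k\in\{k_0,k_1\}.
\]
Let $u_0$ be the largest integer with $\sum_{u=0}^{u_0}Q(k_0)^u\le\ell$. Then
$\ell\le Q(k_0)^{u_0+2}$, so
\[
2k_0u_0\ge\frac{2-\epsilon}\alpha\ln\ell-4k_0.
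\]

Let $E_0$ be a single item of score zero. For $u<u_0$, let $E_{u+1}$ be $Q(k_0)$
times as large as $E_u$, with score lower by $2k_0$. For $u\ge u_0$, let
$E_{u+1}$ be $Q(k_1)$ times as large as $E_u$, with score lower by $2k_1$. End at
a group $E_M$, with $M>u_0$, whose regret exceeds $t$.

The regret of $E_{u_0+1}$ is
$2k_0u_0+2k_1>(2-\epsilon)\ln(\ell/\delta)/\alpha$, and at most $\ell$ items
precede it. So $x$ has the required margin. Apply Lemma~\ref{lem:stairs} to
$\bar\cA$ twice, with $k_0$ for the indices $u<u_0$ and with $k_1$ for
$u_0\le u<M$. Each application gives probability at most
$2(\eta/8+\eta/8)=\eta/2$. Therefore $\bar\cA(x)\in E_M$ with probability at
least $1-\eta$.
\end{proof}

\end{document}
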